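# Goodness-of-fit of the posterior classification probabilities validates the whole Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Kolei and Marbac validate a model-based clustering by testing whether the fitted posterior classification probabilities have the same distribution under the true law as under the fitted model. This hypothesis, called weak well-specification, involves only $K-1$ dimensions for $K$ clusters. We ask how much this reduction loses. Consider a Gaussian mixture fitted by maximum likelihood, with distinct means and with two covariance matrices whose difference is invertible. We prove that if the data follow any finite Gaussian mixture, with any number of components and in any dimension, then weak well-specification forces the fitted and true densities to be equal. The statement is false when the parameter is fixed in advance, so estimation is what makes these alternatives detectable. We then determine the local loss for generic diagonal models. At first order, the posterior probabilities reveal every polynomial within-cluster interaction of fewer than $K$ variables, and they miss one explicit interaction for each set of $K$ variables. The minimax separation rate against within-cluster correlation is $n^{-1/2}$ when $K\ge3$, but $n^{-1/4}$ when $K=2$ and there are at least five variables.

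**Keywords:** Clustering; Gaussian mixtures; Goodness-of-fit; Identifiability; Minimax separation rate; Posterior probabilities.

## 1 Introduction

Gaussian mixtures are the most common tool of model-based clustering (Banfield and Raftery, 1993; Celeux and Govaert, 1995; McLachlan and Peel, 2000). An observation $X\in\mathbb R^d$ is described by the law $G_\theta$ with density
$$
g_\theta=\sum_{k=1}^K\pi_kf_k,\qquad f_k=\mathcal N(\mu_k,\Sigma_k),\quad \pi_k>0,\quad K\ge2, \tag{1}
$$
where the covariance matrices may be constrained, for instance to be diagonal. The output of the analysis is the vector $c_\theta(x)$ of posterior classification probabilities, with $c_{\theta,k}=\pi_kf_k/g_\theta$. The user must choose $K$ and the constraints, and either choice may be wrong.

Most diagnostics for (1) work in the space of the observations. Boldea and Magnus (2009) and Amengual et al. (2024) develop the information matrix test of White (1982) for Gaussian mixtures, and Bagkavos and Patil (2023) test the fitted density. El Kolei and Marbac (2025) work on the simplex instead. They test whether $c_\theta(X)$, evaluated at the limit of the estimator, has the distribution predicted by the model. They note that a correct density implies this hypothesis, and that the converse fails when a variable plays no role in the clustering. Their simulations show power against some correlated Gaussian mixtures. Their theory treats local shifts of the moment conditions, and does not say which misspecifications produce a shift.

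This leads to our question: *which wrong Gaussian mixtures are accepted when only the distribution of their posterior probabilities is examined?* Known results suggest that there should be many. Finite Gaussian mixtures are identifiable from their full distribution (Yakowitz and Spragins, 1968), but low-dimensional summaries carry much less. Fraiman et al. (2024) separate mixtures of $m$ Gaussians using $(2m-1)(d^2+d-2)/2+1$ linear projections fixed in advance, and show that the number of projections must grow with both $m$ and $d$. Boutin et al. (2021) use one scalar summary, the distance between two independent observations. They recover a generic mixture with identity covariance matrices, up to a rigid motion. For $K=2$, the posterior probabilities also amount to one scalar summary, which is invariant under a continuous group of affine maps.

We show that, under explicit conditions on the fitted parameter, no wrong Gaussian mixture is accepted. For two clusters, the law of one quadratic statistic and one likelihood equation single out the fitted mixture among all finite Gaussian mixtures on $\mathbb R^d$. The true mixture may have any number of components and any covariance matrices. For the unconstrained model, we also show that irrelevant variables can hide a misspecification only outside the marginal law of the relevant ones. To our knowledge, these are the first converses to the implication noted by El Kolei and Marbac.

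The reduction does have a local cost, and it is governed by the number of clusters. With $K$ clusters, interactions of fewer than $K$ variables are visible at first order, while some interactions of $K$ variables are not. Correlations involve two variables, so the case $K=2$ is special. In that case, the classification probabilities can be wrong by any amount of order $o(n^{-1/4})$ without being detected by any valid test of weak well-specification.

Section 2 describes the hypothesis and the role of estimation. Section 3 states the results, Section 4 discusses their practical meaning, and Section 5 concludes. The proofs are in the appendices.

**Notations.** The true law is $P$, and $\mathbb E_\theta$ is the expectation under $G_\theta$. A Gaussian law is identified with its density and has a positive definite covariance matrix. A parameter is identified with the vector of its proportions, means and covariance entries, and $\|\cdot\|$ is the Euclidean norm. We set $A_k=\Sigma_k^{-1}$ and $b_k=A_k\mu_k$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $C$ is a positive constant that may change from line to line.

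## 2 Weak well-specification of a Gaussian mixture

### 2.1 Conditional probabilities of classification

Let $q_k=\ln(f_k/f_1)$, so that $q_1=0$, and let $q=(q_2,\dots,q_K)^\top$. For a given $\theta$, the vectors $q(x)$ and $c_\theta(x)$ determine each other.

**Definition 1** (El Kolei and Marbac, 2025). The parameter $\theta$ is *weakly well-specified* for $P$ if $c_\theta(X)$ has the same distribution under $P$ and under $G_\theta$.

Let $\theta^\star(P)$ maximize $\mathbb E_P\ln g_\theta(X)$ over the model. With maximum likelihood estimation, the hypothesis under test is
$$
\mathcal H_0:\ \theta^\star(P)\text{ is weakly well-specified for }P .
$$

A direction $v$ is *irrelevant* if $c_\theta(x+v)=c_\theta(x)$ for all $x$. These directions form the subspace
$$
L=\{v\in N:\ (b_k-b_1)^\top v=0\text{ for all }k\},\qquad\text{where } N=\bigcap_k\ker(A_k-A_1).
$$

### 2.2 On the role of parameter estimation

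When $\theta$ is fixed, Definition 1 holds for many Gaussian mixtures, even if $L=\{0\}$.

**Example 1.** Let $K=2$, $\Sigma_1=I$ and $\Sigma_2=2I$. Then $c_\theta(x)$ is a function of $\|x-x_0\|$, where $x_0=2\mu_1-\mu_2$. Replace each component by any finite average of its rotations around $x_0$. The resulting law $P$ can have arbitrarily many components, and $\theta$ is weakly well-specified for it.

Estimation adds constraints, and we need only one of them. Suppose that all the $\Sigma_k$ can be multiplied by a common factor near one without leaving the model. This holds for the parsimonious models of Celeux and Govaert (1995). Differentiating the expected log-likelihood with respect to this factor shows that $\theta^\star(P)$, like any stationary point, satisfies
$$
\mathbb E_P\Big[\sum_{k=1}^Kc_{\theta,k}(X)\,(X-\mu_k)^\top A_k(X-\mu_k)\Big]=d . \tag{2}
$$
We have $(x-\mu_k)^\top A_k(x-\mu_k)=2\ln f_k(\mu_k)-2q_k(x)-2\ln f_1(x)$. Hence the integrand in (2) equals $-2\ln f_1$ plus a function of $c_\theta$. Equation (2) also holds for $P=G_\theta$. Therefore, under weak well-specification, (2) is equivalent to
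$$
\mathbb E_P\ln f_1(X)=\mathbb E_\theta\ln f_1(X). \tag{3}
$$
Note that (3) holds whenever $P$ and $G_\theta$ have the same mean and covariance matrix.

## 3 Alternatives detected from the posterior probabilities of classification

### 3.1 From weak well-specification to the well-specification of the density

We use three conditions, all on the fitted parameter. The first makes the fitted components distinguishable within the law of $q(X)$. The other two allow this law to constrain the determinants of the true covariance matrices.

**Assumptions 1.**

1. The means $\mu_1,\dots,\mu_K$ are pairwise distinct.
2. Some linear combination of the matrices $A_k-A_1$ has kernel equal to $N$.
3. There is no irrelevant direction: $L=\{0\}$.

**Remark 1.**

- If $\Sigma_k-\Sigma_l$ is invertible for one pair $(k,l)$, then so is $A_k-A_l$, and Assumptions 1-2 and 1-3 hold. Thus Assumptions 1 hold for almost every parameter of the unconstrained model, of the diagonal model, and of the spherical model with free variances.
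- Assumption 1-2 always holds when $K=2$, and when the $\Sigma_k$ are diagonal in a common basis.
- With a common covariance matrix, Assumption 1-3 requires $d\le K-1$.

**Theorem 1.** *Let $P$ be a finite Gaussian mixture on $\mathbb R^d$ with any number of components. Let $\theta$ satisfy Assumptions 1 and equation (2). If $\theta$ is weakly well-specified for $P$, then $P=G_\theta$.*

We outline the argument here. The complete proof is in Appendix A.

*Sketch of proof.* Under a Gaussian law, the Laplace transform of $q(X)$ is an algebraic function times the exponential of a rational function. Distinct exponentials cannot cancel, so each true component is attached to one fitted component. The behaviour of the transforms at infinity shows that the true components have, on average, at least the entropy of the fitted ones. Equation (3) shows that their average cross-entropy equals this fitted entropy. A sum of Kullback–Leibler divergences is therefore nonpositive, and each of them vanishes.

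When there are irrelevant directions, let $\Pi:\mathbb R^d\to\mathbb R^{d-\dim L}$ be a linear map with kernel $L$. The vector $\Pi X$ collects the relevant variables.

**Corollary 1.** *Let $P$ be a finite Gaussian mixture. Let $\theta$ be a stationary point of $\mathbb E_P\ln g_\theta$ in the model with unconstrained covariance matrices, satisfying Assumptions 1-1 and 1-2. Then $\theta$ is weakly well-specified for $P$ if and only if $\Pi X$ has the same distribution under $P$ and under $G_\theta$.*

No hypothesis of Theorem 1 can be deleted. Example 1 shows this for (2). If $L\neq\{0\}$, complete $\Pi X$ with a Gaussian vector that is independent of it under $G_\theta$. Replacing the law of this vector by a non-Gaussian finite Gaussian mixture with the same first two moments preserves both Definition 1 and (3). This is the mechanism of Example 1 of El Kolei and Marbac (2025). The next two examples treat the remaining assumptions. In both, $\theta$ satisfies (2), although we do not claim that it maximizes the likelihood.

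**Example 2** (Equal means). Let $\nu_{a,b}$ be the centered Gaussian law on $\mathbb R^4$ with precision matrix $\mathrm{diag}(a,a,b,b)$. Take
$$
g_\theta=\tfrac34\nu_{1,2}+\tfrac14\nu_{2,3},\qquad P=\tfrac{13}{16}\nu_{1,3}+\tfrac3{16}\nu_{3,1}.
$$
Here $c_\theta(X)$ is a function of $\|X\|^2/2$, whose Laplace transform under $\nu_{a,b}$ is $ab/\{(a+s)(b+s)\}$. Both mixtures give $3/\{(1+s)(3+s)\}$, and both have covariance matrix $\mathrm{diag}(\frac78,\frac78,\frac{11}{24},\frac{11}{24})$. Only Assumption 1-1 fails.

**Example 3** (Singular differences of precision matrices). On $\mathbb R^4$, take three components with equal proportions and
$$
f_k(x)\propto\exp\{-\tfrac12\|x\|^2+kx_4+2^{-1/2}x_kx_3\mathbf 1_{\{k\le2\}}\}.
$$
Define $P$ by applying the map $x\mapsto(s_kx_1,s_kx_2,x_3/s_k,x_4)$ to component $k$, with $s_1^2=s_2^2=16/15$ and $s_3^2=4/5$. These maps preserve $c_\theta$. Under both mixtures, $\mathbb EX_1^2=\mathbb EX_2^2=4/3$ and $\mathbb EX_3^2=5/3$, and the other moments of order at most two also agree. Only Assumption 1-2 fails.

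### 3.2 Local alternatives

From now on, the fitted covariance matrices are diagonal. A perturbation that multiplies $\pi_kf_k$ by $1+uh_k+o(u)$ has score
$$
\sigma=\sum_{k=1}^Kc_{\theta,k}h_k .
$$
Its first-order effect on the expectation of $\varphi(c_\theta(X))$ is $u\,\mathbb E_\theta[\varphi(c_\theta)\sigma]$. We call the perturbation *invisible* if this effect vanishes for every bounded $\varphi$, that is, if $\mathbb E_\theta[\sigma\mid c_\theta]=0$.

Let $a_{kj}$ be the $j$-th diagonal entry of $A_k$ and $b_{kj}$ the $j$-th entry of $b_k$. Let $a_{\cdot j}$ and $b_{\cdot j}$ be the corresponding vectors of $\mathbb R^K$. The following conditions hold for almost every diagonal parameter.

**Assumptions 2.**

1. Any family of at most $K$ vectors among $\mathbf 1_K,a_{\cdot1},\dots,a_{\cdot d}$ is linearly independent.
2. For every set $J$ of at most $K-1$ variables and every $j\in J$, the vector $b_{\cdot j}$ is not in the span of $\{a_{\cdot i}:i\in J\}$.
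3. The means are pairwise distinct.

For a set $J$ of exactly $K$ variables, define the polynomial
$$
D_J(x)=\det\big(\partial_j\ln f_k(x)\big)_{k\le K,\,j\in J}=\det\big(b_{kj}-a_{kj}x_j\big)_{k\le K,\,j\in J}.
$$

**Theorem 2.** *Let $\theta$ satisfy Assumptions 2, and let $h_1,\dots,h_K$ be polynomials.*

*(i) Suppose that each monomial of each $h_k$, whatever its degree, involves fewer than $K$ distinct variables. Then the perturbation is invisible only if $h_1=\dots=h_K=0$.*

*(ii) Suppose that each $h_k$ has degree at most $K$. Then the perturbation is invisible if and only if each $h_k$ is a linear combination of the $D_J$.*

Moving the parameter within the diagonal model changes each $h_k$ only by monomials in at most one variable. By part (i), such a move cannot hide a perturbation that contains interactions, all of them of fewer than $K$ variables.

### 3.3 Separation rates against within-cluster correlation

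Fix a diagonal parameter $\theta_0$ satisfying Assumptions 2. The likelihood is maximized over a compact neighbourhood $\Theta$ of $\theta_0$ in the diagonal model that contains no other relabelling of $\theta_0$. The true law belongs to
$$
\mathcal P_\delta=\Big\{P:\ \int(1+\|x\|^8)\,d|P-G_{\theta_0}|(x)\le\delta\Big\}.
$$
For small $\delta$, the maximizer $\theta^\star(P)$ is unique by Lemma 4 below. Let $\mathcal P^0_\delta$ be the set of laws in $\mathcal P_\delta$ that satisfy $\mathcal H_0$.

The alternatives are $K$-component Gaussian mixtures $G_\eta$ with unconstrained covariance matrices. Let $\mathcal A$ be the set of parameters $\eta$ such that $G_\eta\in\mathcal P_\delta$ and $\|\eta-\theta_0\|\le\delta$. We measure the departure by the error in the classification probabilities,
$$
\mathrm{err}(\eta)=\big(\mathbb E_\eta\|c_\eta(X)-c_{\theta^\star(G_\eta)}(X)\|^2\big)^{1/2}.
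$$
The minimax risk, over all tests $\phi$ based on $n$ independent observations of the full vector $X$, is
$$
\mathcal R_n(\varepsilon)=\inf_\phi\Big\{\sup_{P\in\mathcal P_\delta^0}P^{\otimes n}(\phi=1)+\sup_{\eta\in\mathcal A:\ \mathrm{err}(\eta)\ge\varepsilon}G_\eta^{\otimes n}(\phi=0)\Big\}.
$$

Let $\varphi$ be the vector of Bernstein polynomials of a given degree on the simplex, and let $\widehat\theta_n$ be a maximum likelihood estimator over $\Theta$. With $\theta^\star=\theta^\star(P)$, set
$$
\Delta(P)=\big\|\mathbb E_P\varphi(c_{\theta^\star})-\mathbb E_{\theta^\star}\varphi(c_{\theta^\star})\big\|,\qquad
T_n=\Big\|\frac1n\sum_{i=1}^n\varphi(c_{\widehat\theta_n}(X_i))-\mathbb E_{\widehat\theta_n}\varphi(c_{\widehat\theta_n})\Big\| .
$$

**Theorem 3.** *Let $d\ge2$. Set $r=2$ if $K=2$ and $r=1$ if $K\ge3$. There exist a degree for $\varphi$ and a constant $C$ such that the following hold for every sufficiently small $\delta>0$.*

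*(i) For all $\eta\in\mathcal A$, $\ \|\eta-\theta^\star(G_\eta)\|^r\le C\Delta(G_\eta)$.*

*(ii) $\mathcal R_n(\varepsilon)\le C/(\sqrt n\,\varepsilon^r)$, and a test that rejects for large $T_n$ achieves this bound.*

*(iii) If $K\ge3$, or if $K=2$ and $d\ge5$, then $\mathcal R_n(\varepsilon_n)\to1$ whenever $\sqrt n\,\varepsilon_n^r\to0$.*

The separation rate is thus $n^{-1/2}$ for $K\ge3$, and $n^{-1/4}$ for $K=2$ and $d\ge5$.

**Remark 2.**

- The rate $n^{-1/4}$ is familiar when the Fisher information is singular (Chen, 1995; Rotnitzky et al., 2000). Here the number of components is correct and the information is nonsingular. The slow rate arises because the family of alternatives is tangent to $\mathcal H_0$.
- For $K=2$, the proof of (iii) constructs laws $P\ne G_{\theta_0}$ that satisfy $\mathcal H_0$ with $\theta^\star(P)=\theta_0$. So Theorem 1 does not extend to arbitrary true laws.

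## 4 Practical implications

**Reading the outcome of the test.** Suppose that the data follow some finite Gaussian mixture and that the limiting fit satisfies Assumptions 1. Then $\mathcal H_0$ states that the number of components and the covariance constraints are both right. A test that is consistent against every violation of $\mathcal H_0$ is consistent against both errors. It will also eventually reject an error in the density that has little effect on the partition.

**Number of clusters.** For a generic diagonal fit with at least three clusters, the posterior probabilities detect correlation at the parametric rate. With two clusters, a direct test of the off-diagonal covariances should be added, since no choice of basis functions can improve on Theorem 3(iii).

**Number of moment conditions.** Against the alternatives of Theorem 3, a fixed number of Bernstein moments attains the optimal rate. The proof does not give this number explicitly. The constants depend on $\theta_0$, and the result does not cover equal covariance matrices.

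## 5 Conclusion

Under Assumptions 1, weak well-specification of a likelihood fit is equivalent to well-specification of the density among finite Gaussian mixtures. What the reduction to the simplex costs is local power, and for generic diagonal models the loss begins with interactions of exactly $K$ variables.

These results describe the hypothesis and the best tests of it. We have not studied the power of the block empirical likelihood statistic itself. For $K=2$ and $d\le4$, we prove only the upper bound on the rate. We also do not know whether the full set of likelihood equations makes Assumption 1-2 unnecessary in Corollary 1, or what the rate becomes when the alternatives have more than $K$ components.

## Appendix A. Proof of the main results

We first state four lemmas, whose proofs are in Appendix B. We work with the Laplace transform of the log-likelihood ratios. Under the fitted components, this is the classical Hellinger transform (Torgersen, 1991).

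For $t=(t_2,\dots,t_K)$, write $t^\top q(x)=-\frac12x^\top Q_tx+\beta_t^\top x+\kappa_t$, where
$$
Q_t=\sum_{k\ge2}t_k(A_k-A_1),\qquad \beta_t=\sum_{k\ge2}t_k(b_k-b_1),
$$
and $\kappa_t$ is linear in $t$. For $\nu=\mathcal N(m,S)$ and $t$ near zero, completing the square gives
$$
\mathbb E_\nu e^{t^\top q}=\det(I+SQ_t)^{-1/2}e^{R_\nu(t)}, \tag{4}
$$
with
$$
R_\nu(t)=\kappa_t+\tfrac12(S^{-1}m+\beta_t)^\top(S^{-1}+Q_t)^{-1}(S^{-1}m+\beta_t)-\tfrac12m^\top S^{-1}m .
$$
We call $R_\nu$ the *exponent* of $\nu$. It is a rational function, regular at zero, with $R_\nu(0)=0$.

Lemma 1 separates the fitted components.

**Lemma 1.** *If $\mu_k\ne\mu_l$, then $R_{f_k}\ne R_{f_l}$.*

Lemma 2 is a version of the classical linear independence of exponentials, which goes back to Borel (1897). Fraiman et al. (2024) use Borel's theorem in a related way to prove identifiability of mixtures.

**Lemma 2.** *Let $R_1,\dots,R_M$ be distinct rational functions of $t$ that are regular and vanish at zero. Let each $u_j$ be a finite sum of terms $\rho(t)\det(I+SQ_t)^{-1/2}$, with $S$ positive definite and $\rho$ rational and regular at zero. If $\sum_ju_je^{R_j}=0$ near zero, then every $u_j$ vanishes near zero.*

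Lemma 3 extracts an identity between determinants from the law of $q(X)$.

**Lemma 3.** *Suppose that Assumptions 1-2 and 1-3 hold. Let $\nu_j=\mathcal N(m_j,S_j)$, $0\le j\le M$, have the same exponent. If $\mathbb E_{\nu_0}e^{t^\top q}=\sum_{j\ge1}w_j\mathbb E_{\nu_j}e^{t^\top q}$ near zero, then*
$$
(\det S_0)^{-1/2}=\sum_{j\ge1}w_j(\det S_j)^{-1/2}.
$$

Lemma 4 collects standard facts on likelihood estimation in the setting of Section 3.3. Let $\dot\ell=\nabla_\theta\ln g_\theta|_{\theta=\theta_0}$ be the score of the diagonal model.

**Lemma 4.** *For a fixed $\varphi$, there is a constant $C$ such that the following hold for all small $\delta$ and all $P\in\mathcal P_\delta$.*

*(a) The maximizer $\theta^\star(P)$ is unique and interior to $\Theta$, and $\|\theta^\star(P)-\theta_0\|\le C\|\mathbb E_P\dot\ell\|=O(\delta)$.*

*(b) $\mathbb E_P|T_n-\Delta(P)|\le Cn^{-1/2}$.*

### Proof of Theorem 1

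Write $P=\sum_jw_j\nu_j$ with $w_j>0$ and $\nu_j=\mathcal N(m_j,S_j)$. Weak well-specification gives, for $t$ near zero,
$$
\sum_jw_j\mathbb E_{\nu_j}e^{t^\top q}=\sum_k\pi_k\mathbb E_{f_k}e^{t^\top q}.
$$
Group the terms of both sides by exponent. By (4) and Lemma 2, the identity holds within each group. Setting $t=0$ shows that every group contains some $f_k$, because the $w_j$ are positive. By Lemma 1, it contains only one. The true components are thus partitioned into sets $\mathcal J_1,\dots,\mathcal J_K$ such that $R_{\nu_j}=R_{f_k}$ for $j\in\mathcal J_k$ and
$$
\sum_{j\in\mathcal J_k}w_j\mathbb E_{\nu_j}e^{t^\top q}=\pi_k\mathbb E_{f_k}e^{t^\top q}.
$$
The value at zero, the gradient at zero and Lemma 3 give respectively
$$
\sum_{j\in\mathcal J_k}w_j=\pi_k,\qquad
\sum_{j\in\mathcal J_k}w_j\mathbb E_{\nu_j}q_k=\pi_k\mathbb E_{f_k}q_k,\qquad
\sum_{j\in\mathcal J_k}w_j\Big(\frac{\det\Sigma_k}{\det S_j}\Big)^{1/2}=\pi_k . \tag{5}
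$$
Since $\ln f_k=\ln f_1+q_k$, equation (3) and the second identity of (5) yield
$$
\sum_k\sum_{j\in\mathcal J_k}w_j\mathbb E_{\nu_j}\ln f_k=\sum_k\pi_k\mathbb E_{f_k}\ln f_k .
$$
For $\nu=\mathcal N(m,S)$, the quantity $\mathbb E_\nu\ln\nu$ equals $-\frac12\ln\det S$ plus a constant depending only on $d$. Using $\ln z\le z-1$ and the other two identities of (5), we obtain
$$
\begin{aligned}
\sum_k\sum_{j\in\mathcal J_k}w_j\,\mathrm{KL}(\nu_j\|f_k)
&=\sum_k\sum_{j\in\mathcal J_k}w_j\ln\Big\{\Big(\frac{\det\Sigma_k}{\det S_j}\Big)^{1/2}\Big\}\\
&\le\sum_k\sum_{j\in\mathcal J_k}w_j\Big\{\Big(\frac{\det\Sigma_k}{\det S_j}\Big)^{1/2}-1\Big\}=0 .
\end{aligned}
$$
Hence $\nu_j=f_k$ for all $j\in\mathcal J_k$, and $P=G_\theta$. ∎

### Proof of Corollary 1

We can write $q_k=\bar q_k\circ\Pi$, so the condition is sufficient.

Conversely, let $\bar f_k$ be the density of $\Pi X$ under $f_k$, and $\bar A_k$ its precision matrix. From $f_k=e^{q_k}f_1$ we get $\bar f_k=e^{\bar q_k}\bar f_1$. The mixture $\sum_k\pi_k\bar f_k$ therefore has the same posterior probabilities as $g_\theta$. It is weakly well-specified for the law of $\Pi X$ under $P$, which is a finite Gaussian mixture.

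This projected mixture has no irrelevant direction, by construction. It satisfies Assumption 1-2 because $A_k-A_1=\Pi^\top(\bar A_k-\bar A_1)\Pi$ and $\Pi$ is onto. Its means are distinct: if $v=\mu_k-\mu_l$ lies in $L$, then $0=(b_k-b_l)^\top v=v^\top A_1v$, so $v=0$.

Finally, stationarity in $\Sigma_k$ reads
$$
\mathbb E_P[c_{\theta,k}(X-\mu_k)(X-\mu_k)^\top]=\mathbb E_P[c_{\theta,k}]\,\Sigma_k .
$$
Multiplying by $\Pi^\top\bar A_k\Pi$, taking traces and summing over $k$ gives (2) for the projected mixture. Theorem 1 applies. ∎

### Proof of Theorem 2

*Reduction to rational functions.* Let $\mathbb A=\{\lambda\in\mathbb R^K:\mathbf 1_K^\top\lambda=1\}$, and set $a_j(\lambda)=\lambda^\top a_{\cdot j}$ and $b_j(\lambda)=\lambda^\top b_{\cdot j}$. When all the $a_j(\lambda)$ are positive, the density proportional to $\prod_kf_k^{\lambda_k}$ has independent Gaussian coordinates, with means $b_j(\lambda)/a_j(\lambda)$ and variances $1/a_j(\lambda)$.

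Let $\mathcal Mh(\lambda)$ be the expectation of a polynomial $h$ under this density. For a monomial,
$$
\mathcal Mx^\gamma=\prod_ja_j^{-\gamma_j}H_{\gamma_j}(b_j,a_j),\qquad H_m(b,a)=\mathbb E(b+\sqrt a\,\xi)^m,\quad\xi\sim\mathcal N(0,1). \tag{6}
$$
Here $H_m$ is a polynomial in $(b,a)$ with $H_m(b,0)=b^m$. Thus $\mathcal Mh$ extends to a rational function on $\mathbb A$.

By uniqueness of Laplace transforms, the perturbation is invisible if and only if $\mathbb E_\theta[\sigma e^{t^\top q}]=0$ near zero. With $e_1,\dots,e_K$ the canonical basis of $\mathbb R^K$,
$$
\mathbb E_\theta[\sigma e^{t^\top q}]=\sum_k\pi_k\;\mathcal Mh_k\Big(e_k+\sum_{l\ge2}t_l(e_l-e_1)\Big)\;\mathbb E_{f_k}e^{t^\top q}.
$$
By Lemmas 1 and 2, invisibility is therefore equivalent to $\mathcal Mh_k\equiv0$ for every $k$.

*Part (i).* Let $h\ne0$ be a polynomial whose monomials involve fewer than $K$ variables. We show that $\mathcal Mh\not\equiv0$, which is clear if $h$ is constant. Otherwise, let $x^\alpha$ be a monomial of $h$ of maximal total degree, with coefficient $h_\alpha\neq0$. Let $J=\{j:\alpha_j>0\}$, so that $|J|\le K-1$.

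By Assumption 2-1, the set $F=\{\lambda\in\mathbb A:a_i(\lambda)=0\text{ for all }i\in J\}$ is nonempty. The linear forms that vanish on $F$ are exactly the combinations of the $a_i$, $i\in J$. By Assumptions 2-1 and 2-2, we can thus choose $\lambda^0\in F$ with $a_j(\lambda^0)\ne0$ for $j\notin J$ and $b_j(\lambda^0)\ne0$ for $j\in J$.

By Assumption 2-1 again, there are vectors $v_i$ with $\mathbf 1_K^\top v_i=0$ and $a_j(v_i)=\mathbf 1_{\{i=j\}}$ for $i,j\in J$. Put $\lambda(z)=\lambda^0+\sum_{i\in J}z_iv_i$, so that $a_i(\lambda(z))=z_i$ for $i\in J$.

By (6), $\mathcal Mx^\gamma(\lambda(z))$ equals $\prod_{i\in J}z_i^{-\gamma_i}$ times a function analytic at $z=0$. Its Laurent expansion can contain $\prod_{i\in J}z_i^{-\alpha_i}$ only if $\gamma\ge\alpha$ coordinatewise. For a monomial of $h$, this forces $\gamma=\alpha$. The coefficient of that term in $\mathcal Mh(\lambda(z))$ is therefore $h_\alpha\prod_{i\in J}b_i(\lambda^0)^{\alpha_i}$, which is nonzero.

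*Part (ii).* The polynomial $D_J$ is affine in each variable, so independence of the coordinates gives
$$
\mathcal MD_J(\lambda)=\det\big(b_{kj}-a_{kj}\,b_j(\lambda)/a_j(\lambda)\big)_{k\le K,\,j\in J}.
$$
The vector $\lambda$ is a nonzero left null vector of this matrix, so $\mathcal MD_J\equiv0$.

Conversely, the only monomials of degree at most $K$ that involve $K$ variables are the $\prod_{j\in J}x_j$ with $|J|=K$. The polynomial $D_J$ contains exactly one of them, with coefficient $(-1)^K\det(a_{kj})_{k\le K,\,j\in J}\ne0$. Subtracting a combination of the $D_J$ from each $h_k$ removes these monomials and preserves invisibility. The remainders vanish by part (i). ∎

### Proof of Theorem 3

**Step 1: a linear inequality.** Let $\mathcal E$ be the set of all $K$-component parameters if $K\ge3$, and the set of diagonal ones if $K=2$. Put $m(\theta,\eta)=\mathbb E_\eta\varphi(c_\theta)$.

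At $(\theta_0,\theta_0)$, the derivative of $m$ in $\eta$ along a nonzero direction of $\mathcal E$ is $\mathbb E_{\theta_0}[\varphi(c_{\theta_0})\sigma]$, where $h_k$ is the derivative of $\ln(\pi_kf_k)$ in that direction. These polynomials are not all zero, and their monomials involve fewer than $K$ variables. By Theorem 2(i), $\mathbb E_{\theta_0}[\sigma\mid c_{\theta_0}]\ne0$.

Bernstein polynomials of a given degree span all polynomials of at most that degree on the simplex. So the kernels of $\partial_\eta m(\theta_0,\theta_0)$ decrease with the degree, and by the Weierstrass theorem their intersection is zero. Since they are finite-dimensional, we can fix a degree for which the kernel is zero.

The map $\partial_\eta m$ is continuous. Integrating it along the segment from $\theta$ to $\eta$ gives
$$
\|\eta-\theta\|\le C\|m(\theta,\eta)-m(\theta,\theta)\| \tag{7}
$$
for all $\theta\in\Theta$ and $\eta\in\mathcal E$ near $\theta_0$. With Lemma 4(a), this proves (i) for $K\ge3$.

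**Step 2: proof of (i) for $K=2$.** In this case, Assumptions 2 say that the ratios $a_{2j}/a_{1j}$ are distinct and different from one, and that $\mu_{1j}\ne\mu_{2j}$ for all $j$. These conditions hold near $\theta_0$.

Let $\eta\in\mathcal A$, and let $f_k$ and $q$ refer to $\theta=\theta^\star(G_\eta)$. The diagonal matrix $Q=A_2-A_1$ is invertible, and
$$
q(x)=\text{constant}-\tfrac12(x-x_0)^\top Q(x-x_0),\qquad x_0=Q^{-1}(b_2-b_1). \tag{8}
$$

Write $G_\eta=\sum_kw_k\nu_k$ with $\nu_k=\mathcal N(m_k,S_k)$. At $\eta=\theta=\theta_0$, the matrix $S_k^{1/2}QS_k^{1/2}$ is diagonal with distinct entries. For small $\delta$, it can therefore be written $U_k\Lambda_kU_k^\top$, with $U_k$ orthogonal and close to $I$, and $\Lambda_k$ diagonal and close to $\Sigma_kQ$. Set
$$
B_k=(\Lambda_kQ^{-1})^{1/2}U_k^\top S_k^{-1/2}.
$$
Then $B_k$ is close to $I$, $B_k^\top QB_k=Q$, and $B_kS_kB_k^\top=\Lambda_kQ^{-1}$ is diagonal. The map $x\mapsto x_0+B_k(x-x_0)$ thus preserves $q$ and Lebesgue measure.

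Applying this map to $\nu_k$ for each $k$ gives a diagonal parameter $\tilde\eta$ near $\theta_0$. It has the same proportions as $\eta$ and satisfies $m(\theta,\tilde\eta)=m(\theta,\eta)$. By (7),
$$
\|\tilde\eta-\theta\|\le C\Delta(G_\eta). \tag{9}
$$

Define $W(\eta)=\sum_kw_k\mathbb E_{\nu_k}[\ln\nu_k-q_k]$. This function is Lipschitz near $\theta_0$, uniformly in $\theta$. It satisfies $W(\eta)=W(\tilde\eta)$ and $W(\theta)=\mathbb E_\theta\ln f_1$.

Let $\mathcal T=\mathrm{span}\{1,x_j,x_j^2:j\le d\}$. The likelihood equations of the diagonal model state that $\mathbb E_\eta[c_{\theta,k}\psi]=\pi_k\mathbb E_{f_k}\psi$ for all $\psi\in\mathcal T$. Summing over $k$ with $\psi=\ln f_1$ gives $\mathbb E_\eta\ln f_1=\mathbb E_\theta\ln f_1$. Hence, by (9),
$$
\sum_kw_k\,\mathrm{KL}(\nu_k\|f_k)=W(\eta)-\mathbb E_\eta\ln f_1=W(\tilde\eta)-W(\theta)\le C\Delta(G_\eta).
$$
Near $\theta_0$, the left side is at least a constant times the squared distance between the means and covariances of $\eta$ and those of $\theta$. The proportions are controlled by (9). This proves (i).

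**Step 3: proof of (ii).** Near $\theta_0$, the map $\eta\mapsto c_\eta(x)$ is Lipschitz with constant $C(1+\|x\|^2)$. So (i) gives $\mathrm{err}(\eta)^r\le C_1\Delta(G_\eta)$ for a constant $C_1$, whereas $\Delta=0$ on $\mathcal P^0_\delta$. Reject when $T_n>\varepsilon^r/(2C_1)$. Lemma 4(b) and Markov's inequality bound both error probabilities by $C/(\sqrt n\,\varepsilon^r)$.

**Step 4: reduction of (iii), and the case $K\ge3$.** On the unit ball, $g_\eta$ and all the posterior probabilities are bounded below. So $\mathrm{err}(\eta)$ is at least a constant times the $L^2$ norm, on this ball, of the difference between the true and fitted log-odds of clusters 2 and 1. This difference is a quadratic polynomial, and the fitted log-odds has no cross term. Equivalence of norms gives
$$
\mathrm{err}(\eta)\ge C^{-1}\max_{i\ne j}\big|(S_2^{-1}-S_1^{-1})_{ij}\big| . \tag{10}
$$

It suffices to find, for all small $u>0$, a parameter $\eta_u\in\mathcal A$ and a law $P_u\in\mathcal P^0_\delta$ with
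$$
\mathrm{err}(\eta_u)\ge u/C,\qquad \mathrm{KL}(P_u\|G_{\eta_u})\le Cu^{2r}. \tag{11}
$$
Indeed, taking $u=C\varepsilon_n$, Pinsker's inequality shows that the total variation distance between the $n$-fold products tends to zero.

For $K\ge3$, take $P_u=G_{\theta_0}$, and obtain $\eta_u$ from $\theta_0$ by adding $u$ to the entries $(1,2)$ and $(2,1)$ of $A_2$. Then (11) follows from (10) and the convexity of the divergence.

**Step 5: the alternatives for $K=2$.** From here on, $f_k$, $c_k$, $q$, $Q$ and $x_0$ refer to $\theta_0$. For antisymmetric matrices $\Omega_1,\Omega_2$, define
$$
\Phi_{k,u}(x)=x_0+e^{u\Omega_kQ}(x-x_0),\qquad f_k^u=f_k\circ\Phi_{k,u},\qquad g_{\eta_u}=\pi_1f_1^u+\pi_2f_2^u .
$$
Since $(\Omega_kQ)^\top Q+Q\,\Omega_kQ=0$, each $\Phi_{k,u}$ preserves $q$ and Lebesgue measure. So $g_{\eta_u}$ is a Gaussian mixture, and the law of $q(X)$ under it does not depend on $u$.

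We look for $\Omega_1\ne\Omega_2$ such that
$$
\frac{d}{du}\Big|_{u=0}\mathbb E_{\eta_u}[c_l\psi]=0\qquad\text{for }l=1,2\text{ and all }\psi\in\mathcal T. \tag{12}
$$
These conditions are linear in the pair $(\Omega_1,\Omega_2)$, which ranges over a space of dimension $d(d-1)$.

Some of them hold automatically. The integral $\int c_l\psi f_k^u$ is constant in $u$ for $\psi=1$ and $\psi=q$. The integral $\int c_l(f_k^u\ln f_k^u-f_k^u)$ is also constant, and its derivative at zero is that of $\int c_l(\ln f_k)f_k^u$. So (12) holds on the three-dimensional space spanned by $1$, $\ln f_1$ and $\ln f_2$. Since $\dim\mathcal T=2d+1$, at most $4(d-1)$ conditions remain. The solutions form a space of dimension at least $(d-1)(d-4)$.

Now consider a solution with $\Omega_1=\Omega_2=\Omega$. Then $c_lg_{\eta_u}=\pi_lf_l^u$, and $f_l^u$ has mean $x_0+e^{-u\Omega Q}(\mu_l-x_0)$. By (12), $\Omega$ annihilates the two vectors
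$$
Q(\mu_1-x_0)=A_2(\mu_1-\mu_2),\qquad Q(\mu_2-x_0)=A_1(\mu_1-\mu_2),
$$
which are linearly independent by Assumptions 2. Such solutions form a space of dimension at most $(d-2)(d-3)/2$. For $d\ge5$, this is smaller than $(d-1)(d-4)$. We can thus fix a solution of (12) with $\Omega_1\ne\Omega_2$.

The precision matrix of $f_k^u$ is $A_k+u(A_k\Omega_kQ-Q\Omega_kA_k)+O(u^2)$. For both values of $k$, its entry $(i,j)$ with $i\ne j$ equals
$$
u\,(\Omega_k)_{ij}(a_{1i}a_{2j}-a_{2i}a_{1j})+O(u^2).
$$
The last factor is nonzero by Assumption 2-1. So (10) gives the first part of (11).

**Step 6: a nearby law satisfying $\mathcal H_0$.** The coordinates of $\dot\ell$ are combinations of the functions $c_l\psi$ with $\psi\in\mathcal T$. Hence $\mathbb E_{\eta_u}\dot\ell=O(u^2)$ by (12).

Let $\mathcal Z$ be the space of bounded, compactly supported functions $\rho$ such that $\int\chi(q)\rho=0$ for every bounded measurable $\chi$. The set $V=\{\int\dot\ell\rho:\rho\in\mathcal Z\}$ is a finite-dimensional vector space, so it is closed. For every ball $\mathcal B$, the function
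$$
\sum_k\pi_k\{(f_k\mathbf 1_{\mathcal B})\circ\Phi_{k,u}-f_k\mathbf 1_{\mathcal B}\}
$$
belongs to $\mathcal Z$. Letting $\mathcal B$ increase to $\mathbb R^d$ and using $\mathbb E_{\theta_0}\dot\ell=0$, we get $\mathbb E_{\eta_u}\dot\ell\in V$.

Fix finitely many elements of $\mathcal Z$ whose images form a basis of $V$. Some combination $\rho_u$ of them, with coefficients $O(u^2)$, satisfies $\int\dot\ell\rho_u=\mathbb E_{\eta_u}\dot\ell$. The density $g_{\eta_u}$ is bounded below on their supports. So, for small $u$, the function $g_{\eta_u}-\rho_u$ is the density of a law $P_u\in\mathcal P_\delta$.

We have $\mathbb E_{P_u}\dot\ell=0$, so $\theta^\star(P_u)=\theta_0$ by Lemma 4(a). The law of $q(X)$ is the same under $P_u$ and $G_{\theta_0}$. Therefore $P_u\in\mathcal P^0_\delta$. Finally,
$$
\mathrm{KL}(P_u\|G_{\eta_u})\le\int\rho_u^2/g_{\eta_u}=O(u^4),
$$
which completes (11). ∎

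## Appendix B. Proofs of technical results

**Proof of Lemma 1.** Choose $t$ such that $t^\top q=\ln(f_l/f_k)$. Set $A(s)=A_k+s(A_l-A_k)$, $b(s)=b_k+s(b_l-b_k)$ and $\rho(s)=\frac12b(s)^\top A(s)^{-1}b(s)$. Then
$$
R_{f_k}(st)=s\kappa_t+\rho(s)-\rho(0),\qquad R_{f_l}(st)=s\kappa_t+\rho(s+1)-\rho(1).
$$
If these functions were equal, $\rho'$ would be a periodic rational function, hence constant. However, $\rho''(0)=v^\top A_k^{-1}v$ with
$$
v=b_l-b_k-(A_l-A_k)\mu_k=A_l(\mu_l-\mu_k)\ne0 .
$$
So the exponents differ. ∎

**Proof of Lemma 2.** Work in a ball around zero on which all the functions are analytic. For $t$ in a dense subset of this ball, the numbers $R_j(t)$ are distinct. By continuity, it suffices to show that $u_j(t)=0$ for such a $t$.

The functions $s\mapsto R_j(st)$ are rational, and their pairwise differences are not constant. The functions $s\mapsto u_j(st)$ are algebraic and analytic on $[0,1]$. Algebraic meromorphic germs at $s=0$ form a field that is stable under differentiation. It is enough to show that the germs $e^{R_j(st)}$ are linearly independent over this field.

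Otherwise, take a nontrivial relation with the fewest terms. Dividing by one term gives $1+\sum_jv_je^{\rho_j}=0$, where the $v_j$ are nonzero and algebraic, and the $\rho_j$ are rational and not constant. Differentiation gives the shorter relation $\sum_j(v_j'+v_j\rho_j')e^{\rho_j}=0$, whose coefficients must all vanish. So each $v_je^{\rho_j}$ is constant, and $e^{\rho_j}$ is algebraic.

The polynomial equation satisfied by $e^{\rho_j}$ extends to the complex plane minus finitely many points. It bounds $|e^{\rho_j}|$ by a sum of moduli of rational functions. This is impossible, because $e^{\rho_j}$ has an essential singularity at a pole of $\rho_j$, possibly at infinity. ∎

**Proof of Lemma 3.** Use orthonormal coordinates $x=(y,z)\in N^\perp\times N$, and let $d_0=\dim N^\perp$. Determinants of empty matrices are taken equal to one. We have $Q_t=\mathrm{diag}(\widetilde Q_t,0)$, and we denote by $\gamma_t$ the $z$-part of $\beta_t$.

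By Assumption 1-2, $\widetilde Q_t$ is invertible for $t$ in a dense set $\mathcal O$. A vector of $N$ orthogonal to every $\gamma_t$ lies in $L$. So, by Assumption 1-3, the map $t\mapsto\gamma_t$ is onto $N$.

Let $\Gamma_j=\{(S_j^{-1})_{zz}\}^{-1}$ be the conditional covariance matrix of $z$ given $y$ under $\nu_j$. For $t\in\mathcal O$, block inversion shows that $(S_j^{-1}+sQ_t)^{-1}\to\mathrm{diag}(0,\Gamma_j)$ as $s\to\infty$. Hence
$$
s^{-2}R_{\nu_j}(st)\longrightarrow\tfrac12\gamma_t^\top\Gamma_j\gamma_t .
$$
The exponents are equal and $\{\gamma_t:t\in\mathcal O\}$ is dense in $N$, so all the $\Gamma_j$ are equal.

Now fix $t\in\mathcal O$. Cancelling the common exponential in (4) gives, for small $s$,
$$
\prod_{i=1}^{d_0}(1+s\lambda_{0i})^{-1/2}=\sum_{j\ge1}w_j\prod_{i=1}^{d_0}(1+s\lambda_{ji})^{-1/2},
$$
where the $\lambda_{ji}$ are the eigenvalues of $(S_j)_{yy}^{1/2}\,\widetilde Q_t\,(S_j)_{yy}^{1/2}$. They are real and nonzero. By Sylvester's law of inertia, the number of positive ones does not depend on $j$.

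With principal square roots, both sides are analytic in a strip around the imaginary axis, so the identity holds on that axis. Put $s=\mathrm i\omega$, multiply by $\omega^{d_0/2}$, and let $\omega\to+\infty$. The $j$-th product then tends to
$$
\zeta\,|\det\widetilde Q_t|^{-1/2}\{\det(S_j)_{yy}\}^{-1/2},
$$
where $\zeta$ has modulus one and depends only on the signature of $\widetilde Q_t$. Therefore
$$
\{\det(S_0)_{yy}\}^{-1/2}=\sum_{j\ge1}w_j\{\det(S_j)_{yy}\}^{-1/2}.
$$
The result follows from $\det S_j=\det(S_j)_{yy}\,\det\Gamma_j$. ∎

**Proof of Lemma 4.** (a) On the convex hull of $\Theta$, the function $\ln g_\theta(x)$ and its first two derivatives in $\theta$ are bounded by $C(1+\|x\|^4)$. So $\ell_P(\theta)=\mathbb E_P\ln g_\theta$ and its first two derivatives are within $C\delta$ of those of $\ell_0=\ell_{G_{\theta_0}}$.

Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), so $\theta_0$ is the unique maximizer of $\ell_0$ on $\Theta$. By Theorem 2(i), no nonzero direction of the diagonal model has zero score. The Hessian of $\ell_0$ at $\theta_0$ is therefore negative definite.

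It follows that there are an open ball $\mathcal B\subset\Theta$ centered at $\theta_0$ and a constant $\gamma>0$ such that, for small $\delta$,
$$
\nabla^2\ell_P\preceq-\gamma I\ \text{ on }\mathcal B,\qquad \ell_P\le\ell_P(\theta_0)-\gamma\ \text{ on }\Theta\setminus\mathcal B .
$$
So the maximizer $\theta^\star=\theta^\star(P)$ is unique and lies in $\mathcal B$. Strong concavity gives $\|\theta^\star-\theta_0\|\le\gamma^{-1}\|\mathbb E_P\dot\ell\|$. Since $\Theta$ is bounded, we also get
$$
\|\theta-\theta^\star\|^2\le C\{\ell_P(\theta^\star)-\ell_P(\theta)\}\qquad\text{for all }\theta\in\Theta. \tag{13}
$$

(b) Let $\mathbb P_n$ be the empirical measure. We use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose that functions $F_\theta$, indexed by a bounded Euclidean set, are bounded by $M(x)$ and are $M(x)$-Lipschitz in $\theta$. Then
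$$
\mathbb E_P\sup_\theta|(\mathbb P_n-P)F_\theta|\le C\,(\mathbb E_PM^2)^{1/2}n^{-1/2},
$$
where $C$ depends only on the index set.

This applies, on the convex hull of $\Theta$, to the coordinates of $\nabla\ln g_\theta$ and of $\varphi(c_\theta)$, with $M(x)=C(1+\|x\|^4)$. The second moment of $M$ is bounded on $\mathcal P_\delta$.

By (13) and the definition of $\widehat\theta_n$,
$$
\|\widehat\theta_n-\theta^\star\|^2\le C(\mathbb P_n-P)(\ln g_{\widehat\theta_n}-\ln g_{\theta^\star})\le C\|\widehat\theta_n-\theta^\star\|\,\sup_\theta\|(\mathbb P_n-P)\nabla\ln g_\theta\| .
$$
Hence $\mathbb E_P\|\widehat\theta_n-\theta^\star\|\le Cn^{-1/2}$. The map $\theta\mapsto\mathbb E_P\varphi(c_\theta)-\mathbb E_\theta\varphi(c_\theta)$ is Lipschitz, uniformly on $\mathcal P_\delta$. Therefore
$$
|T_n-\Delta(P)|\le\sup_\theta\|(\mathbb P_n-P)\varphi(c_\theta)\|+C\|\widehat\theta_n-\theta^\star\| ,
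$$
and (b) follows by taking expectations. ∎
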